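# Sharp Repetition Thresholds for Automatic Learning from Texts with Inexact Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much repetition automatic learners need when the number of occurrences of a datum is prescribed only approximately. Fix an alphabet with at least two letters and nondecreasing bounds $f$ and $g$, with $f$ finite. We consider texts in which the $i$-th word in length-lexicographic order occurs between $f(i)$ and $g(i)$ times if it belongs to the target language. If $g\ge(1+\gamma)f$ for some $\gamma>0$, then all automatic families satisfying Angluin's tell-tale condition are automatically learnable from these texts iff there is a constant $D$ with $g(i)\le f(i+D)$ for all $i$. The learners also work on exponential text, which answers a question of Hölzl, Jain, Schlicht, Seidel and Stephan. For probabilistic automatic learners with bounded error, on texts chosen independently of the coins and for any $g>f$, the necessary and sufficient condition is $f(i)=\Omega(\log^2 i)$. So when counts are known up to a factor of two, a word of length $n$ needs doubly exponentially many repetitions without coins and order $n^2$ with them.

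**Keywords:** Inductive inference, automatic family, automatic learner, exponential text, thick text, probabilistic learner.

## 1. Introduction

In the model of Gold (1967), a learner reads a list of the members of a language, called a text, and has to converge to an index of that language. Angluin (1980) characterised the learnable indexed families by means of tell-tale sets. For an unrestricted learner it does not matter how often a text repeats its data, since the learner can store everything.

Jain, Luo and Stephan (2012) introduced automatic learners, whose memory updates are recognised by finite automata. The memory of such a learner may grow without bound. However, moving a word of length $n$ to a safe place in it takes order $n$ cycles, and other data keep arriving meanwhile. As a result, some automatic families satisfying the tell-tale condition are not automatically learnable. They all become learnable from fat text, where each datum recurs infinitely often. Case, Jain, Seah and Stephan (2013) obtained full learning power on arbitrary text by giving a linear time learner an additional queue or two additional stacks.

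Hölzl, Jain, Schlicht, Seidel and Stephan (2017) asked what a finite amount of repetition achieves. They obtained full learning power from thick text, where a word $x$ occurs more than $6|x|$ times as often as its length-lexicographic predecessor. They also showed that there is no such result for texts in which each word occurs once or twice, or at least $k$ times for a constant $k$. For exponential text, where the $i$-th word occurs $2^i$ times, they learnt the families that are finitely learnable from informant and left the general case open.

The present work locates the boundary for texts with inexact counts. The $i$-th word, if it occurs at all, occurs between $f(i)$ and $g(i)$ times, where $f$ and $g$ are nondecreasing and $f$ is finite. The alphabet has at least two letters. There are two main results.

The first is Theorem 4.3. If $g\ge(1+\gamma)f$ for some $\gamma>0$, then the following are equivalent for these texts: (a) all automatic families satisfying the tell-tale condition are automatically learnable; (b) all automatic families are automatically partially learnable; (c) one particular family of finite sets is verifiable; (d) there is a $D$ with $g(i)\le f(i+D)$ for all $i$. The positive part, Theorem 3.2, replaces the factor $6|x|$ of thick text by any constant above $1$. It thereby solves the problem on exponential text.

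The second is Theorem 5.3. Let the learner toss a bounded number of coins per cycle, let the text be fixed in advance, and assume only $g>f$. If words of length $n$ are guaranteed $\Omega(n^2)$ occurrences, then every automatic family satisfying the tell-tale condition is learnable with probability arbitrarily close to $1$. Otherwise the family in (c) is not learnable with any fixed positive probability.

Several ingredients come from earlier work. The slow simulation of a recursive learner follows Pitt (1989) and Hölzl et al. (2017), and the preference for small words is also from the latter. Recovering a number from overlapping approximate digits, as in Section 3, resembles the phase estimation of Kitaev (1995). The lower bounds use crossing sequences (Hennie, 1965) and information arguments in the style of Bar-Yossef, Jayram, Kumar and Sivakumar (2004).

The random texts of Section 5 are modelled on the needle problem for data streams; see Andoni, McGregor, Onak and Panigrahy (2008), Lovett and Zhang (2023) and Braverman et al. (2024). The lower bounds there concern bounded space and constant error. Here the memory is unbounded, and we have to bound from below an exponentially small chance of overlooking the needle.

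## 2. Definitions and notations

Fix $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. Let $\mathrm{ll}(x)\in\mathbb N$ be the position of $x$ in the length-lexicographic order of $\Sigma^*$, and let $\mathrm{succ}(x)$ be the next word. For a function $f$ on $\mathbb N$ we abbreviate $f(\mathrm{ll}(x))$ to $f(x)$. Logarithms are binary. We use the basic properties of entropy $H$ and mutual information $I$ (Cover and Thomas, 2006).

The convolution of several words is obtained by writing them below each other, aligned on the left and padded on the right. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. First-order definitions from automatic relations yield automatic relations (Khoussainov and Nerode, 1995).

A family $\{L_e:e\in E\}$ is automatic if $E$ is regular and $x\in L_e$ is an automatic relation. It satisfies the *tell-tale condition* if each $L_e$ has a finite subset $F$ such that no $L_d$ satisfies $F\subseteq L_d\subsetneq L_e$.

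A *text* for $L$ is a map $T:\mathbb N\to L\cup\{\#\}$ whose range includes $L$; the symbol $\#$ is a pause. We write $\mathrm{occ}(x)$ for the number of occurrences of $x$ in $T$.

An *automatic machine* reads one datum per cycle. It computes a new memory and an output from the old memory and the datum by a total automatic function. An *automatic learner* is such a machine whose outputs are indices. It *learns* $L$ from $T$ if the outputs converge to an index of $L$. It *partially learns* $L$ if exactly one index is output infinitely often and that index is correct. A *verifier* is an automatic machine that first receives an index $e$ and then a text for a member of the family. It has to converge to *yes* if the text is for $L_e$, and to *no* otherwise. A family is learnable or verifiable from a type of text if one machine succeeds on all texts of that type for its members.

**Definition 2.1.** Let $f:\mathbb N\to\{1,2,\dots\}$ and $g:\mathbb N\to\{1,2,\dots,\infty\}$ with $f\le g$; neither need be recursive. A text for $L$ is an *$[f,g]$-text* if $f(x)\le\mathrm{occ}(x)\le g(x)$ for all $x\in L$. An *$f$-text* is an $[f,f]$-text.

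For an integer $D\ge1$, a text for $L$ is *$D$-steep* if each word occurs finitely often and
$$\mathrm{occ}(x)\ge2^j\,\mathrm{occ}(y)\quad\text{whenever } x\in L,\ j\ge1 \text{ and } \mathrm{ll}(x)\ge\mathrm{ll}(y)+jD.$$

Exponential texts and thick texts are $1$-steep.

**Definition 2.2.** A *probabilistic* automatic machine receives in each cycle a fixed number of fresh fair coins as a further argument of its update function. It learns or verifies a family *with probability $p$* if it succeeds with probability at least $p$ on each admissible input.

All negative results concern the family
$$\mathcal C=\{\Sigma^n:n\ge1\}\cup\{\Sigma^n\setminus\{x\}:n\ge1,\ x\in\Sigma^n\},$$
which for $q=2$ is that of Hölzl et al. (2017, Theorem 3.5). It is automatic, and it satisfies the tell-tale condition because its members are finite.

The positive results use the following notion.

**Definition 2.3.** A *recorder* consists of an automatic machine, possibly probabilistic, which emits one symbol from a finite alphabet per cycle, and an algorithm, the *decoder*, which reads these symbols and enumerates words. On every text and for all coins, the decoder may enumerate only words that occur in the text. A run is *complete* if it enumerates all of them.

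Finitely many recorders run side by side form a recorder.

**Lemma 2.4.** *For every recorder and every automatic family there is an automatic learner, using the same coins, which partially learns the target in every complete run. If the family satisfies the tell-tale condition, there is one which learns the target in every complete run.*

**Proof.** Every automatic family has a recursive partial learner, and it has a recursive learner if it satisfies the tell-tale condition (Osherson, Stob and Weinstein, 1986; Angluin, 1980; see Hölzl et al., 2017, Theorem 4.2). Consider a Turing machine which runs the decoder, passes the enumerated words interspersed with pauses to the recursive learner, and writes down the conjectures.

In each cycle the automatic learner appends the emitted symbol to the input tape of this Turing machine, simulates one step, and outputs the last finished conjecture, or a fixed index if there is none. In a complete run the recursive learner receives a text for the target. Each of its conjectures is output for a finite positive number of cycles. □

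## 3. Steep text

The learner of Hölzl et al. (2017) for thick text copies a word $x$ during about $|x|$ consecutive cycles in which no smaller word arrives. A steep text need not contain such a stretch. The next recorder tolerates smaller words, provided that those arriving close in time are also close to $x$ in the order.

**Lemma 3.1.** *There is a deterministic recorder which enumerates every word $x$ that begins with $1000$ and has an occurrence $T(t)=x$ such that*
$$\mathrm{ll}(T(s))\ge\mathrm{ll}(x)-|s-t|\quad\text{for all } s \text{ with } T(s)\ne\#. \tag{1}$$

**Proof.** The machine follows a lower envelope of the data, and reports the digits of this envelope less often the more significant they are.

**Algorithm.** From the first datum on, the machine holds a word $z_t$. Initially this is the datum. Later it is the length-lexicographic minimum of $\mathrm{succ}(z_{t-1})$ and $T(t)$, pauses being ignored. Thus
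$$\mathrm{ll}(z_t)=\min\{\mathrm{ll}(T(s))+t-s: s\le t,\ T(s)\ne\#\}. \tag{2}$$

An *episode* is a maximal interval of time in which $|z_t|$ is constant. Consider an episode which begins at time $t_*$ and has $|z_t|=m$. For each *level* $h$ with $0\le h<m$, let $z_t^h$ be the value in base $q$ of $z_t$ without its last $h$ digits.

Every time in the episode is a *$0$-tick*. For $1\le h<m$, a time $t$ in the episode is an *$h$-tick* if $t-t_*\equiv2^{h-1}\pmod{2^h}$. So $h$-ticks are $2^h$ cycles apart, and each time is a tick for at most one positive level. An $h$-tick $t$ is *calm* if $t'=t-2^h$ belongs to the episode and $|z_s^h-z_{t'}^h|\le8$ for all $s\in[t',t]$.

At time $t$ the machine reports whether an episode begins and whether $z_t=T(t)$. For each of the at most two levels $h$ for which $t$ is a tick, it also reports:

- the residue of $z_t^h$ modulo $q^6$;
- whether the tick is calm;
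- whether $h=m-4$.

These operations are automatic. A binary counter below $z_t$ holds $t-t_*$ modulo $2^m$, and its lowest $1$ locates the positive level. At the digit of level $h$ the machine stores the change of $z^h$ since the last $h$-tick. It stores a failure mark instead if there was no such tick or if the change has left $[-8,8]$ since then.

To update these entries it needs $d_h=z_t^h-z_{t-1}^h$ only when $|d_h|\le16$. Now $d_{h-1}$ is $qd_h$ plus a difference of two digits, so $|d_{h-1}|\ge|d_h|$. Hence a finite automaton reading from left to right finds all the required values.

The decoder can calculate the level of each reported tick from $t-t_*$. It treats all times $t$ with $z_t=T(t)$ in parallel. It puts $t_0=t$ and lets $t_{h+1}$ be the first $(h+1)$-tick at or after $t_h$. It *accepts* $t$ if it reaches the level $n=m-4$ within the episode, and if for each $h<n$ both $t_h+2^h$ and $t_h+2^{h+1}$ are calm $h$-ticks of the episode.

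Suppose that $t$ is accepted, and put $u_h=z^h_{t_h}$. As $u_n<q^4$, this number has been reported. Since $t_{h+1}<t_h+2^{h+1}$, calmness gives $|z^h_{t_{h+1}}-u_h|\le16$, and so
$$qu_{h+1}-16\le u_h\le qu_{h+1}+q+15.$$
This interval contains $q+32\le q^6$ integers. Hence $u_{h+1}$ and the reported residue determine $u_h$. The decoder computes $u_n,\dots,u_0$ in turn and enumerates the word of length $n+4$ with value $u_0$. That word is $z_t=T(t)$, so only words of the text are enumerated.

**Verification.** Let $x$ and $t$ be as in the lemma, with $|x|=n+4$. By (1) and (2), $z_t=x$ and
$$|\mathrm{ll}(z_s)-\mathrm{ll}(x)|\le s-t\quad\text{for all } s\ge t.$$
The value of $x$ lies in $[q^{n+3},q^{n+3}+q^n)$, so the episode lasts at least until time $t+2^{n+1}$.

We have $t_h<t+2^{h+1}$. Thus the tests at a level $h<n$ involve only times $s$ with $t\le s<t+2^{h+2}$, and these lie in the episode. For such $s$ we have $|z_s^0-z_t^0|\le4q^h$ and therefore $|z_s^h-z_t^h|\le4$. So all the tested ticks are calm and $t$ is accepted. □

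**Theorem 3.2.** *For every $D$ there is a deterministic recorder which is complete on all $D$-steep texts. Hence every automatic family is automatically partially learnable from $D$-steep text, and it is automatically learnable from $D$-steep text if it satisfies the tell-tale condition.*

**Proof.** Choose $r$ so large that
$$\sum_{j\ge1}2q^6jrD\cdot2^{-jr}<1. \tag{3}$$
Partition the words by $\mathrm{ll}(x)\bmod rD$ and $|x|\bmod2$. The classes are regular, since $\mathrm{ll}(xa)=q\,\mathrm{ll}(x)+a+1$. For each class run a copy of the recorder of Lemma 3.1. It receives $\hat x=1000x$ for a datum $x$ in the class and a pause for any other datum. Its decoder removes the prefix.

If $y$ precedes $x$ in the same class, then
$$\mathrm{ll}(\hat x)-\mathrm{ll}(\hat y)\le q^6(\mathrm{ll}(x)-\mathrm{ll}(y)).$$
Indeed, the two differences are equal if $|x|=|y|$. Otherwise all $q^{|x|-1}$ words of length $|x|-1$ lie between $y$ and $x$, while $\mathrm{ll}(\hat x)<q^{|x|+5}$.

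Let $x$ occur in a $D$-steep text. Condition (1) for $\hat x$ can be violated only by words $y$ of its class with $\mathrm{ll}(x)-\mathrm{ll}(y)=jrD$ for some $j\ge1$. Such a word occurs at most $2^{-jr}\mathrm{occ}(x)$ times, and each occurrence rules out fewer than $2q^6jrD$ times $t$. By (3), some occurrence of $x$ is not ruled out, so $x$ is enumerated. Lemma 2.4 gives the learners. □

**Corollary 3.3.** *Let $\lambda>1$. Every automatic family satisfying the tell-tale condition has one automatic learner which learns it from all $f$-texts with $f(i+1)\ge\lambda f(i)$ for all $i$. In particular, the family is automatically learnable from exponential text.*

**Proof.** These texts are $D$-steep when $\lambda^D\ge2$. □

## 4. The threshold for deterministic learners

We now show that among many neighbouring words of comparable frequency, one can be concealed in all its occurrences, however numerous they are. The first lemma bounds what a machine retains about a short sequence of data.

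**Lemma 4.1.** *For every automatic machine, possibly probabilistic, there is an integer $K\ge1$ with the following property. Let $u$ be a word, let $m,t\ge1$, and fix the coins. From any given memory, the sequences of $t$ words from $u\Sigma^m$ lead to at most $2^{K(m+t)}$ different memories.*

**Proof.** Take a deterministic automaton for the graph of the memory update, allowing any amount of extra padding. Call the positions $|u|+1,\dots,|u|+m$ the *window*. For each cycle, note the states of the automaton on entering and on leaving the window.

We claim that these $2t$ states determine the final memory outside the window. Suppose that two cycles have the same two states and the same coins, and that their old memories agree outside the window. Their data agree there too. Combine the window of the second convolution with the remainder of the first. The result is accepted, and its inputs are those of the second cycle. As the update is a function, the two new memories agree outside the window. The claim follows by induction.

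So the final memory is determined by $2t$ states and $m$ letters. □

Let $M$ be deterministic, and fix $t$ and $X=u\Sigma^m$. Put $N=|X|=q^m$. For $\alpha,\beta\in X^t$, write $\alpha\equiv_\mu\beta$ if both lead from the memory $\mu$ to the same memory. Call $x\in X$ *concealable at $\mu$* if for every $Y\subseteq X$ with $|Y|\le\sqrt N$ there are $\alpha\equiv_\mu\beta$ such that:

- neither $\alpha$ nor $\beta$ repeats a word;
- $x$ is an entry of $\alpha$;
- all other entries of $\alpha$ and all entries of $\beta$ lie outside $Y$.

**Lemma 4.2.** *There are constants $t$ and $K'$, depending only on $M$, such that the following holds for all sufficiently large $m$ and all $u$. Some $Z\subseteq X$ with $|Z|\le K'm+1$ contains, for every memory $\mu$, a word concealable at $\mu$.*

**Proof.** Put $t=8K$. We first show that at least half of $X$ is concealable at any given $\mu$. Suppose instead that the set $X'$ of the other words has more than $N/2$ elements. For each $x\in X'$ fix a set $Y(x)$ for which the definition fails.

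Draw $\alpha$ uniformly from $(X')^t$, and let $\omega$ be the memory it leads to. Draw $\beta$ uniformly from the sequences in $(X')^t$ that lead to $\omega$. Then $\beta$ is uniform on $(X')^t$ as well. The entries of $\alpha$ are independent, so for $m\ge t$ Lemma 4.1 gives
$$\sum_{i=1}^tI(\alpha_i;\beta)\le I(\alpha;\beta)\le H(\omega)\le2Km.$$
Fix $i$ with $I(\alpha_i;\beta)\le m/4$.

Let $p$ be the probability that $\beta$ has an entry in $Y(\alpha_i)$. If $\alpha_i$ and $\beta$ were independent, this event would have probability at most $2t/\sqrt N$. The data processing inequality for relative entropy, applied to the indicator of the event, gives
$$p\log\frac{\sqrt N}{2t}\le I(\alpha_i;\beta)+1.$$
Since $\log N\ge m$, we get $p\le1/2+o(1)$.

The probability that another entry of $\alpha$ lies in $Y(\alpha_i)$, or that one of the sequences repeats a word, is at most $2t/\sqrt N+2t^2/N=o(1)$. For large $m$ some pair $\alpha,\beta$ therefore avoids all these events. This contradicts the choice of $Y(\alpha_i)$.

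Next, as $t$ is fixed, $\alpha\equiv_\mu\beta$ is an automatic relation of $2t+1$ words. Take a deterministic automaton for it. The restriction of $\equiv_\mu$ to $X^t$ is determined by three things: the state on entering the window, the letters of $\mu$ in the window, and the set of states from which the part after the window is accepted. So there are at most $2^{K'm}$ such restrictions, for some integer $K'$.

Each restriction determines its set of concealable words. A sample of $K'm+1$ independent uniform words misses a given one of these sets with probability at most $2^{-K'm-1}$. Hence some sample meets them all. □

**Theorem 4.3.** *Let $f$ and $g$ be nondecreasing, with $f$ finite and $g\ge(1+\gamma)f$ for some $\gamma>0$. The following are equivalent.*

*(a) Every automatic family satisfying the tell-tale condition is automatically learnable from $[f,g]$-text.*

*(b) Every automatic family is automatically partially learnable from $[f,g]$-text.*

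*(c) The family $\mathcal C$ is verifiable from $[f,g]$-text.*

*(d) There is a $D$ with $g(i)\le f(i+D)$ for all $i$.*

**Proof.** Assume (d). Then $g$ is finite and $f(i+D)\ge(1+\gamma)f(i)$. Choose $r$ with $(1+\gamma)^r\ge2$. For $j\ge1$,
$$f(i+j(r+1)D)\ge2^jf(i+jD)\ge2^jg(i).$$
So all $[f,g]$-texts are $(r+1)D$-steep, and Theorem 3.2 gives (a) and (b). A learner yields a verifier, since equality of the languages given by two indices is an automatic relation. This gives (c).

Assume now that (d) fails, and let $M$ be an automatic learner or verifier. Let $m$ be large. There is an $i$ with $g(i)>k$, where $k=f(i+3q^m)$. The words at positions $i,\dots,i+3q^m$ include a set $X=u\Sigma^m$. Put $n=|u|+m$ and $\delta=\gamma/(1+\gamma)$. For all $y\in X$,
$$f(y)\le k\qquad\text{and}\qquad g(y)-f(y)\ge\lceil\delta k\rceil. \tag{4}$$

Take $t$ and $Z$ from Lemma 4.2. Let $\mu_0$ be the initial memory of $M$; for a verifier, let it be the memory after reading an index of $\Sigma^n$. We carry out $k|Z|$ rounds.

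In round $j$, choose $x_j\in Z$ concealable at $\mu_{j-1}$. Let $Y_j$ consist of $Z$ and all words that have appeared in the sequences of at least $\lceil\delta k\rceil$ earlier rounds. Each round involves at most $2t$ words, so
$$|Y_j|\le|Z|+2t|Z|/\delta\le\sqrt N$$
for large $m$, whatever the value of $k$. Choose $\alpha^j\equiv_{\mu_{j-1}}\beta^j$ for $x_j$ and $Y_j$ as in the definition, and let $\mu_j$ be the memory they lead to.

Some $x\in Z$ is chosen in at least $k\ge f(x)$ rounds. Let $\rho$ be the concatenation of all the $\beta^j$. Obtain $\sigma$ from $\rho$ by putting $\alpha^j$ in place of $\beta^j$ in exactly $f(x)$ rounds with $x_j=x$. Then $\sigma$ and $\rho$ lead from $\mu_0$ to the same memory. The word $x$ occurs $f(x)$ times in $\sigma$ and never in $\rho$. Every other word occurs at most $\lceil\delta k\rceil$ times in each of them.

Let $T$ be an $f$-text for $\Sigma^n\setminus\{x\}$. By (4), $\sigma T$ is an $[f,g]$-text for $\Sigma^n$ and $\rho T$ is one for $\Sigma^n\setminus\{x\}$. The outputs of $M$ on these texts agree from some point on. So (a), (b) and (c) all fail. □

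**Example 4.4.** For $g=2f$, condition (d) says that $f$ doubles within a bounded number of steps. It holds for $f(i)=\lceil1.001^i\rceil$ and fails for every $f(i)=2^{o(i)}$. For $g=\infty$ it always fails. So no finite lower bound on the counts, however fast it grows, gives full learning power by itself.

## 5. Learning by sampling

The adversary of Section 4 knows the memory of the learner. If the learner tosses coins which the text cannot foresee, then a small lower bound on the counts is enough.

**Theorem 5.1.** *Let $c>0$ and $p<1$. There is a probabilistic recorder which is complete with probability at least $p$ on every text in which each occurring word $x$ occurs at least $c|x|^2$ times.*

**Proof.** We select a datum of length $\ell$ with probability of order $1/\ell$ and emit it letter by letter. Words of all lengths share one track, so we must check that they obstruct each other only rarely. We first describe a recorder that uses one coin per cycle.

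**Algorithm.** The machine marks the cells $1,2,4,8,\dots$ of one track. Having marked cell $a$, it finds cell $2a$ in $a$ cycles by moving two pointers in step from $0$ and from $a$. So cell $2^i$ is marked by time $2^i$.

After four consecutive coins $1$, a token is placed on cell $1$. Each further coin $1$ moves it to the next mark, if there is one. A coin $0$ removes it. In that cycle, a nonempty datum $y$ is *selected* if the token stood beyond cell $|y|$.

A second track serves as a buffer. If $y$ is selected and cell $|y|+2$ of the buffer is blank, then $y$ and an end marker are written over cells $1,\dots,|y|+1$. We call what is written a *copy*. At the end of every cycle, the machine emits and erases the leftmost nonblank symbol of the buffer, if there is one. It also reports whether a copy was written.

The remaining part of a copy is an interval of cells. By the test on cell $|y|+2$, a later copy overwrites either all of it or none of it. The copies in the buffer lie from left to right in order of increasing age.

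We show by induction that the decoder can assign each emitted symbol to its copy, and hence to its cell. This is clear in a cycle in which a copy is written. For the other cycles, consider a copy whose end marker has not been emitted, and let $a$ be the cell of its next symbol. Call the copy a *candidate* if no symbol has been emitted from a cell $\ge a$ since the copy last emitted one. The decoder knows the candidates.

Every copy in the buffer is a candidate. If a candidate has been overwritten, then its cell $a$ has not been erased since, and so it belongs to a younger copy in the buffer. Hence the youngest candidate is the leftmost copy in the buffer, and the next symbol belongs to it. The decoder enumerates each copy that is emitted in full.

**Verification.** Call an occurrence of a word of length $\ell\ge1$ *eligible* if its coin is $0$ and the preceding $\lfloor\log\ell\rfloor+5$ coins are $1$. Selected occurrences are eligible. The probability of eligibility is at most $1/(32(\ell+1))$, and it is at least $1/(64\ell)$ if there are enough preceding cycles.

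Fix a word $x$ of length $n\ge1$ and put $b=n+2$. Divide time into intervals $W_0,W_1,\dots$ of length $2b$. Let $k_j$ be the number of occurrences of $x$ in $W_j$. For $j\ge2$, let $E_j$ be the event that:

1. the last coin of $W_{j-2}$ is $0$;
2. in $W_{j-1}\cup W_j\cup W_{j+1}$ there is exactly one eligible occurrence of a word of length at least $n$, and it is an occurrence of $x$ in $W_j$;
3. the eligible occurrences of shorter words $y$ in these three intervals satisfy $\sum(|y|+1)\le b$.

Suppose that $E_j$ holds. During $W_{j-1}$ at most $b$ symbols are written, all to the left of cell $b$. One symbol is erased per cycle, so cell $b$ is blank at the end of $W_{j-1}$. It stays blank until the eligible occurrence of $x$. The marks up to $2n$ are present before $W_{j-1}$ begins, so this occurrence is selected and written. Shorter words cannot overwrite it, and they add at most $b$ symbols. Thus it is emitted in full within $2b$ cycles.

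To estimate $\Pr[E_j]$, fix an occurrence of $x$ in $W_j$. With probability at least $1/(128n)$ it is eligible and condition 1 holds. The eligibility of any other occurrence in the three intervals is either incompatible with this event or independent of it. Given the event, condition 2 therefore fails with probability at most $6b/(32(n+1))\le9/32$. Condition 3 fails with probability at most $6/32$ by Markov's inequality. Different occurrences of $x$ give disjoint parts of $E_j$, so
$$\Pr[E_j]\ge k_j/(256n).$$

By condition 1, $E_j$ depends only on the coins in $W_{j-2},\dots,W_{j+1}$. The events with $j$ in one residue class modulo $4$ are therefore independent. Using the class with the most occurrences, we see that $x$ is missed with probability at most
$$\exp\Big(-\frac{\mathrm{occ}(x)-4n-8}{1024\,n}\Big).$$

Finally, run $R$ independent recorders of this kind, where $Rc>1024\ln q$. Report each word shorter than some $n_0$ by an output symbol of its own. The run is incomplete with probability at most
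$$\sum_{n\ge n_0}q^n\exp\Big(-\frac{R(cn^2-4n-8)}{1024\,n}\Big),$$
which is below $1-p$ for large $n_0$. □

We turn to the matching lower bound. Let $M$ be a probabilistic automatic machine and let $c>0$. Suppose that $f(x)\le k=\lfloor cn^2\rfloor$ for all $x\in\Sigma^n$. Put
$$J=\lfloor2^{n/8}\rfloor,\qquad B=2^{n/16}.$$
A *block* is a sequence of $n$ words from $\Sigma^n$, a *round* consists of $J$ blocks, and a *stage* consists of $2k$ rounds.

In a *plain* stage all words are independent and uniform. To *plant* $z\in\Sigma^n$ in it, choose a uniformly random set of $f(z)$ rounds, and in each of them replace the word at a uniformly random position by $z$.

Fix the coins of $M$ and its memory at the start of the stage. The *trace* $\omega$ of the stage is the sequence of memories after the blocks. Let $Q(\omega)$ be its probability for a plain stage, and $Q_z(\omega)$ its probability when $z$ is planted.

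**Lemma 5.2.** *There is a constant $C$, depending only on $M$, such that the following holds for all $n$ that are sufficiently large in terms of $M$ and $c$. If $z$ is uniform and $\omega$ is drawn independently from $Q$, then*
$$\Pr[Q(\omega)>B\,Q_z(\omega)]\le Cc.$$

**Proof.** Let $\omega_b$ be the memory after block $b$. Define
$$r_b=\frac{\Pr[\omega_b\mid\omega_{b-1},\ z\text{ is placed at a uniform position of block }b]}{\Pr[\omega_b\mid\omega_{b-1}]},$$
where the denominator refers to a plain block. Given $z$ and the earlier memories, $r_b$ has mean $1$.

Let $x_1,\dots,x_n$ be the words of the plain block. By Bayes' rule,
$$q^{-n}r_b=\frac1n\sum_{i=1}^n\Pr[x_i=z\mid\omega_{b-1},\omega_b].$$
Convexity, the independence of the $x_i$ and Lemma 4.1 give
$$\mathbb E[r_b\log r_b]\le\frac1n\sum_{i=1}^nI(x_i;\omega_b\mid\omega_{b-1})\le\frac{H(\omega_b\mid\omega_{b-1})}n\le2K.$$

Write $r_b=r_b'+r_b''$, where $r_b'=r_b$ if $r_b\le\sqrt J$ and $r_b'=0$ otherwise. Then $\mathbb E[(r_b')^2]\le\sqrt J$. Since $r\log r\ge-1$, we also have $\mathbb E[r_b'']\le(2K+1)/\log\sqrt J$.

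Subtract from both parts their conditional means given $z$ and the earlier memories. These means add up to $1$, and the centred $r_b'$ are martingale differences. Hence the average $\bar r_\tau$ of the $r_b$ over the $J$ blocks of a round $\tau$ satisfies
$$\mathbb E|\bar r_\tau-1|\le J^{-1/4}+\frac{2(2K+1)}{\log\sqrt J}\le\frac{C_1}n$$
for a constant $C_1$ depending only on $K$. So $\Delta=\sum_\tau|\bar r_\tau-1|$ has mean at most $2C_1cn$. By Markov's inequality, $\Delta\le n/96$ except with probability $192C_1c$.

Assume that $\Delta\le n/96$. Multiplying the transition probabilities of the blocks and averaging over the choices made in planting gives
$$\frac{Q_z(\omega)}{Q(\omega)}=\mathbb E_S\prod_{\tau\in S}\bar r_\tau,$$
where $S$ is a uniform set of $f(z)\le k$ of the $2k$ rounds.

Let $v$ be the number of rounds with $\bar r_\tau<1/2$. Then $v\le2\Delta\le k/2$ for large $n$. We use that $1-a\ge4^{-a}$ for $0\le a\le1/2$. The set $S$ avoids these $v$ rounds with probability at least $(1-v/k)^k\ge4^{-v}$, and in that case the product is at least $4^{-\Delta}$. So the ratio is at least $2^{-6\Delta}\ge1/B$. □

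**Theorem 5.3.** *Let $f$ be finite and nondecreasing, and let $g(i)>f(i)$ for all $i$.*

1. *Suppose that there is a $c>0$ with $f(x)\ge c|x|^2$ for all $x$, that is, $f(i)=\Omega(\log^2i)$. Then for every $p<1$, every automatic family satisfying the tell-tale condition is automatically learnable from $[f,g]$-text with probability $p$.*
2. *Otherwise $\mathcal C$ is not automatically learnable from $[f,g]$-text with any probability $p>0$, not even partially. Nor is it verifiable from $[f,g]$-text with any probability $p>1/2$.*

**Proof.** The first part follows from Theorem 5.1 and Lemma 2.4.

For the second, let $M$ be a partial learner or verifier for $\mathcal C$ with probability $p$, and let $c>0$ be arbitrary. As $f$ is nondecreasing and positive, there are arbitrarily large $n$ with $f\le cn^2$ on $\Sigma^n$. Take such an $n$. A verifier is given an index of $\Sigma^n$.

Draw $z_1,\dots,z_J$ independently and uniformly from $\Sigma^n$. Under the distribution $P$, the text begins with $J$ stages, and $z_i$ is planted in stage $i$. It then lists, in lexicographic order, each $y\in\Sigma^n\setminus\{z_1,\dots,z_J\}$ exactly $f(y)$ times. After that it consists of pauses. The distribution $P_i$ is the same, except that stage $i$ is plain.

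At most $J(2kJn+1)=o(q^{n/2})$ uniform words are drawn, so they are distinct with probability $1-o(1)$. In that case $P$ produces an $[f,f+1]$-text for $\Sigma^n$, and $P_i$ produces one for $\Sigma^n\setminus\{z_i\}$. These are $[f,g]$-texts.

Fix all coins of $M$ for the moment. The *view* consists of the words $z_i$ and the traces $\omega^i$ of the stages. It determines all outputs after the last stage. Let
$$\ell_i=Q(\omega^i)/Q_{z_i}(\omega^i)$$
if this ratio is at most $B$, and let $\ell_i=0$ otherwise. Here $Q$ and $Q_{z_i}$ refer to the memory at the start of stage $i$ and to the coins of that stage.

On views with $\ell_i>0$ we have $P_i=\ell_iP$, and Lemma 5.2 gives $P_i(\ell_i=0)\le Cc$. Hence for any sets $A_1,\dots,A_J$ of views,
$$\frac1J\sum_iP_i(A_i)\le Cc+\mathbb E_P\Big[\frac1J\sum_i\ell_i\mathbf 1_{A_i}\Big]. \tag{5}$$

If $M$ is a partial learner, let $A_i$ be the event that $z_1,\dots,z_J$ are distinct and $M$ partially learns $\Sigma^n\setminus\{z_i\}$. These events are disjoint, so the right side of (5) is at most $Cc+B/J$. Averaging over the coins gives $p\le Cc+o(1)$. Since $c$ was arbitrary, $p=0$.

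If $M$ is a verifier, let each $A_i$ be the event $A$ that $M$ converges to *no*. Under $P$, the conditional mean $m_i$ of $\ell_i$ given the view of the earlier stages is at most $1$. Thus $\mathbb E_P[\ell_i^2]\le B$. The $\ell_i-m_i$ are martingale differences, so
$$\mathbb E_P\Big|\frac1J\sum_i(\ell_i-m_i)\Big|\le\sqrt{B/J}.$$
The right side of (5) is therefore at most $Cc+P(A)+\sqrt{B/J}$. Averaging over the coins gives $p\le Cc+(1-p)+o(1)$. Since $c$ was arbitrary, $p\le1/2$. □

Some chance of error is needed for this gain. If condition (d) of Theorem 4.3 fails, apply the construction in its proof to a probabilistic learner with all coins set to $0$. The resulting prefixes $\sigma$ and $\rho$ each lead to the same memory with positive probability, so the learner cannot succeed almost surely on both $\sigma T$ and $\rho T$. Under the assumptions of that theorem, learning with probability $1$ therefore has the deterministic threshold.

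## 6. Conclusion

Table 1 lists the conditions under which all automatic families satisfying the tell-tale condition are automatically learnable. The alphabet has at least two letters, $f$ and $g$ are nondecreasing, and $f$ is finite.

| Occurrences of the $i$-th word | Deterministic learners | Probabilistic learners with bounded error | Reference |
|---|---|---|---|
| Between $f(i)$ and $g(i)$, with $g\ge(1+\gamma)f$ and $\gamma>0$ | Iff $g(i)\le f(i+D)$ for some $D$ and all $i$ | Iff $f(i)=\Omega(\log^2i)$ | Theorems 4.3, 5.3 |
| At least $f(i)$ | Never | Iff $f(i)=\Omega(\log^2i)$ | Theorems 4.3, 5.3 |
| $f(i)$ or $f(i)+1$ | Not classified here | Iff $f(i)=\Omega(\log^2i)$ | Theorem 5.3 |
| Exactly $2^i$ | Yes | Yes | Corollary 3.3 |

Table 1: Thresholds for full learning power

In the ranges covered by the two threshold theorems, the single family $\mathcal C$ decides the matter. If it can be verified, then an automatic machine can record the entire content of the text, with high probability in the probabilistic case.

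The lower bounds rely on the slack between $f$ and $g$. With exact counts, $\mathcal C$ can be verified by counting even when each word occurs only once (Hölzl et al., 2017, Theorem 3.4). Theorem 5.1 still applies to exact counts, but we do not know whether its quadratic bound is optimal for learning in that case.
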